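# How Far Out Minimax Estimators Can Shrink All the Way to a Ball for Spherically Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A p-dimensional observation X, $p\ge3$, has density $f(\|X-\theta\|)$ and variance $\sigma^2$ in each coordinate, and $\theta$ is estimated under squared error loss. Bock's positive part estimator carries X onto a ball of radius G when X lies in a surrounding shell whose width is of order $1/G$. Let $W(G)$ be the greatest such width for any minimax estimator. If f is continuous almost everywhere and $E\|X-\theta\|^{-1}<\infty$, then $W(G)$ has exact order $G^{-1/3}$ as $G\to\infty$. If also the characteristic function of a coordinate has no positive critical point, as for normal scale mixtures, then $G\,W(G)^3\to12(p-2)\sigma^4$. This constant is not attained for the uniform distribution on a ball. For estimators that never increase the actual loss when $\theta$ is in the ball, the exact order is $G^{-1/2}$. For the standard normal distribution and a single target point, $W(0)^2=2p+\{6p(\log p+2-\log48\pi+o(1))\}^{1/2}$ as $p\to\infty$, against $2(p-2)$ for the positive part estimator.

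Key Words and Phrases. Minimax estimation, spherical symmetry, positive part estimator, preliminary test, Tauberian theorem.

AMS subject classifications. Primary 62C20; Secondary 62H12, 62J07.

## Section 1. Introduction

The location vector $\theta$ of $X=\theta+Z$ is to be estimated under the loss $\|\delta-\theta\|^2$. Here Z has density $f(\|z\|)$ on $\mathbb R^p$ with $p\ge3$. Put $R=\|Z\|$ and assume that $ER^2=p\sigma^2<\infty$. An estimator $\delta(x)=x-g(x)$ is minimax exactly when its gain over X,

$$D(\theta)=p\sigma^2-E\|\delta(X)-\theta\|^2=E[2Z\cdot g(X)-\|g(X)\|^2],$$

is nonnegative for all $\theta$.

Suppose $\theta$ is believed to lie in the closed ball K of radius $G\ge0$, whose center may be taken to be zero. Say that $\delta$ *captures to width w* if

$$\delta(x)\in K\quad\text{whenever}\quad\|x\|\le G+w .$$

Let $W(G)$ be the supremum of the widths to which minimax estimators capture. No form, symmetry or smoothness is required of these estimators.

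Bock [5] enlarged the constant c for which minimax estimators with $\|x\|\,\|g(x)\|\le c$ were known. Both for a point (her Section 2a) and for a ball (her Section 3), the benefit she points out is that more observations are then moved all the way to the target. Her positive part estimators capture to the width given by

$$w(G+w)=c, \tag{1}$$

and the bound on g permits no more. Thus $w^2=c$ for a point, and $w\sim c/G$ for a large ball. The question treated here is how far (1) is from what minimaxity itself allows.

Later work on the range of c is surveyed in [7], but a better constant does not change the order $1/G$. For the normal distribution, Kuriki and Takemura [9] shrink towards smooth convex sets. Zhou and Hwang [15] and Maruyama [10] give minimax estimators which set individual coordinates to zero. Maruyama and Takemura [11] consider the opposite requirement, that $\delta(x)=x$ for large x. I know of no earlier minimax estimator with $w(G+w)>2(p-2)\sigma^2$, and of no earlier bound on w that covers all minimax estimators.

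Section 2 treats a point in high dimensions. There Bock's constant $2(p-2)\sigma^2$ is best possible to first order throughout the class of densities for which she obtained it, and the next term is found for the normal distribution. Section 3 treats a large ball in a fixed dimension. There (1) has the wrong order: the correct one is $G^{-1/3}$, or $G^{-1/2}$ if the actual loss may never increase for $\theta$ in K.

The upper bounds in Section 3 use rescaled priors whose Bayes gain is a Dirichlet integral, an idea that goes back to Brown [8] and Bickel [2]. The lemmas are collected in the Appendix. From here on, c and C denote positive constants which may change from line to line.

## Section 2. Estimators that equal a chosen vector

In this section $G=0$, $S=\|X\|^2$ and $\nu=\|\theta\|^2$. Thus $W(0)^2$ is the supremum of the T for which some minimax estimator vanishes on $\{S\le T\}$.

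### Subsection a: An upper bound for a class of densities

Let $F(s)=\int_s^\infty uf(u)\,du$. For $p\ge4$ and $q=F/f$ nonincreasing, Corollary 1 of [5] gives $W(0)^2\ge2(p-2)\sigma^2$.

**Theorem 1.** Assume that $f/F$ is nondecreasing on $\{s>0:F(s)>0\}$. With $x=\log(2+\sqrt p)$,

$$W(0)^2/\sigma^2\le 2p+\sqrt p+2\sqrt{(3p+2\sqrt p)x}+2x=2p+\sqrt{6p\log p}+O(\sqrt p).$$

**Proof.** Take $\sigma=1$ and $\nu=p+\sqrt p$. By Lemma 1, S exceeds the stated bound with probability at most $e^{-x}<\sqrt p/\nu$. An estimator which vanishes up to that bound has risk at least $\nu(1-e^{-x})>p$. q.e.d.

### Subsection b: The normal distribution

The normal distribution attains the second term in Theorem 1. The estimator used is the James–Stein estimator after a preliminary test, a form studied by Sclove, Morris and Radhakrishnan [13].

**Theorem 2.** Let X be $N_p(\theta,I)$. Fix a real number y and, for large p, put

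$$z=(\log p+2-\log48\pi+y)^{1/2},\qquad T=2p+z\sqrt{6p}.$$

The following hold for all sufficiently large p.

(a) If $y<0$, then $\gamma(S)X$ is minimax, where $\gamma(S)=(1-(p-2)/S)\,I(S>T)$.

(b) If $y>0$, then no estimator which vanishes on $\{S\le T\}$ is minimax.

Hence $W(0)^2=2p+\{6p(\log p+2-\log48\pi+o(1))\}^{1/2}$.

**Proof.** Write $\nu=p+a$, $b=\sqrt{6p}/z$ and $a=\xi b$. Let $\bar\Phi$ be the standard normal tail. Mills' ratio gives $(p/2)\bar\Phi(z)\sim be^{-1-y/2}$.

Let $-1\le a\le z\sqrt{6p}$. Then S is distributed as a sum of p independent copies of $(Z_1+\sqrt{\nu/p})^2$. These have variance bounded away from zero and a uniformly bounded exponential moment. Cramér's theorem [12, Chapter 3] therefore says that the standardized tail at x is $(1+o(1))\bar\Phi(x)$, uniformly for $0\le x=o(p^{1/6})$. The standardized value of T is $(z-\xi/z)(1+O(z/\sqrt p))$. So, uniformly in this range,

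$$\tfrac p2P(S>T)=(1+o(1))\,b\,e^{-1-y/2}\,\frac{\bar\Phi(z-\xi/z)}{\bar\Phi(z)}. \tag{2}$$

The last ratio is $(1+o(1))e^{\xi}$ for bounded $\xi$. It is at least $e^{\xi/2}$ for $0\le\xi\le z^2$, because the normal hazard rate at x is at least x.

*Part (b).* Averaging over the orthogonal group preserves minimaxity and the vanishing on $\{S\le T\}$. So the estimator may be assumed to be a scalar multiple of X. Its loss is then at least

$$\nu-(\theta\cdot X)^2S^{-1}I(S>T).$$

Take $\xi=1$. Always $(\theta\cdot X)^2/S\le\nu$. Also $|\theta\cdot X|\le\nu+p^{2/3}$ outside an event of probability $O(e^{-cp^{1/3}})$. Since $T\ge2p$, the risk is at least

$$p+b-(1+o(1))\tfrac p2P(S>T)-o(1)=p+b\,(1-e^{-y/2}+o(1))>p.$$

*Part (a).* Use the identity $E[\gamma(S)X]=\theta\,E\gamma(\chi^2_{p+2}(\nu))$ from [4]. Since $\gamma$ is nondecreasing, it gives $E[\gamma(S)\,\theta\cdot X]\ge\nu E\gamma(S)$. Hence the risk is at most

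$$\nu-E[\gamma(S)(2\nu+p-2-S)]. \tag{3}$$

*Case 1:* $a\le-1$. The integrand in (3) is at least $-S$. It is negative only if S exceeds both $2p$ and $2\nu+p-2$, and hence their average $p+\nu+p/2-1$. By Lemma 1 the risk is at most $\nu+o(1)<p$.

*Case 2:* $-1\le a\le p^{3/5}$. By Lemma 1 the event $S>2p+p^{2/3}$ contributes $o(1)$ to (3). Off this event the integrand is $(1+o(1))(p/2)I(S>T)$. So the risk is at most

$$p+a-(1+o(1))\tfrac p2P(S>T)+o(1).$$

For $\xi\le10$ this is less than p by (2), since $e^{\xi-1}\ge\xi$ and $y<0$. For $10\le\xi\le z^2$ use $e^{\xi/2-1}\ge2\xi$. For larger $\xi$, monotonicity in $\nu$ gives $P(S>T)\ge1/2-o(1)$, which suffices since $a=o(p)$.

*Case 3:* $a\ge p^{3/5}$. The risk is at most that of the James–Stein estimator plus $\nu P(S\le T)$. Since $p+\nu-T\ge a/2$, Jensen's inequality and Lemma 1 bound it by

$$p-\frac{(p-2)^2}{p+\nu}+\nu\exp\Big(-\frac{a^2}{16(3p+2a)}\Big).$$

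This is less than p, because $a^2/(3p+2a)\ge a^{1/3}/5$ and $\nu(p+\nu)\le6a^{10/3}$. q.e.d.

## Section 3. Estimators that shrink onto a hypersphere

In this section p and f are fixed and $G\to\infty$. Assume that f is continuous almost everywhere and that $ER^{-1}$ and $ER^2$ are finite. These conditions are implied by those of Theorem 1 of [5]. Let $\varphi(\omega)=E\cos\omega Z_1$, and let $P(x)$ be the point of K nearest to x.

**Theorem 3.** For every $p\ge3$ and every such f,

$$0<\liminf G\,W(G)^3\le\limsup G\,W(G)^3\le12(p-2)\sigma^4 .$$

Case A: If $\varphi'$ has no zero in $(0,\infty)$, then $G\,W(G)^3\to12(p-2)\sigma^4$.

Case B: If $ER^3<\infty$ and $\varphi'(\omega)=0\ne\varphi(\omega)$ for some $\omega>0$, then $\limsup G\,W(G)^3<12(p-2)\sigma^4$.

The lower bounds are given by estimators equal to $P(x)$ for $G<\|x\|\le G+w$.

Bock notes that her estimators can be chosen to satisfy $\|\delta(x)-\theta\|\le\|x-\theta\|$ for all x and all $\theta\in K$. Let $W_0(G)$ be defined as $W(G)$ is, but among minimax estimators with this further property.

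**Theorem 4.** For every $p\ge3$ and every f satisfying the assumptions of this section,

$$0<\liminf G\,W_0(G)^2\le\limsup G\,W_0(G)^2\le\frac{8(p-2)\sigma^4}{E|Z_1|}.$$

**Examples.** These are the three families of densities in the examples of [5].

(1) For a scale mixture of normals, $\varphi(\omega)=E\exp(-V\omega^2/2)$ with $V>0$, so $\varphi'<0$ on $(0,\infty)$. Case A applies whenever the two moments are finite. This covers the normal distribution and the multivariate t with more than two degrees of freedom.

(2) For the uniform distribution on a ball, $\varphi$ changes sign and tends to zero. It has a negative minimum, so Case B applies.

(3) Let $f(s)$ be proportional to $s^{2n}e^{-s^2/2}$ with $n>0$. A bounded continuous density with nonnegative Fourier transform is positive at zero. So $\varphi$ again takes negative values, and Case B applies.

**Remarks.** (1) Suppose that $ER^3<\infty$ and that $\varphi$ does not have compact support. Then the condition in Case A is necessary and sufficient for its conclusion. Indeed, any common zero of $\varphi$ and $\varphi'$ is followed by a nonzero extremum.

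(2) The constructions extend to a nondecreasing, concave, differentiable loss $\ell(\|\delta-\theta\|^2)$ by the device of Brandwein and Strawderman [6]. If the density proportional to $\ell'(s^2)f(s)$ satisfies the assumptions of this section, the tangent inequality for $\ell$ shows that the estimators built for that density are at least as good as X under $\ell$. The upper bounds are proved only for squared error.

(3) The estimators below are discontinuous. They locate the limit imposed by minimaxity, and no admissibility is claimed for them.

**Notation for the proofs.** Write $r=\|x\|$ and $n=x/r$. Let $\alpha_p$ be the area of the unit sphere. Let $D_h$ be the gain of $x-h(r)n$. In computing $D_h$, take $\theta=te_1$ with $t\ge0$, and put $\tau=t-G$.

Let $Z^*$ have density $F(\|z\|)/\sigma^2$ and put $X^*=\theta+Z^*$. Integration by parts, as in Berger [1], gives

$$E[Z\cdot g(X)]=\sigma^2E\operatorname{div}g(X^*) \tag{4}$$

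for bounded Lipschitz g. For a small fixed $\epsilon_0>0$, the event $\{Z_1^*\ge\epsilon_0,\ \|Z^*\|\le1/\epsilon_0\}$ has positive probability, and on it

$$t+\epsilon_0\le\|X^*\|\le t+1/\epsilon_0. \tag{5}$$

**Proof of Theorem 3.**

*The upper bounds.* For a positive, bounded, integrable function $\Pi$ put

$$m(x)=E\,\Pi(x-Z),\qquad V(x)=E[Z\,\Pi(x-Z)],\qquad I(\Pi)=\int\|V\|^2/m .$$

A minimax estimator has $E\|g(X)\|^2\le4p\sigma^2$ for all $\theta$, so Fubini's theorem applies. Completing the square gives

$$\int D\,\Pi+\int m\,\|g-V/m\|^2=I(\Pi). \tag{6}$$

Both terms on the left are nonnegative.

Take $\Pi(\theta)=\Pi_0(\theta/G)$ as in Lemma 2. Suppose $\delta$ captures to a width $w\le1$. On the shell $G<r\le G+w$ we have $\|g\|\ge r-G$, $m=1+o(1)$ and $\|V/m\|\le C/G$. Hence

$$(1+o(1))\,\alpha_pG^{p-1}\,\frac{(w-C/G)_+^3}{3}\le I(\Pi)=(\sigma^4J(\Pi_0)+o(1))\,G^{p-2}. \tag{7}$$

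For large G this excludes $w=1$, and hence every larger width. Letting $J(\Pi_0)$ tend to $4(p-2)\alpha_p$ gives the general upper bound.

In Case B use the prior of Lemma 3, with $\epsilon$ of the same sign as $\varphi(\omega)$. Since $w\to0$, now $m=1+|\epsilon\varphi(\omega)|+o(1)$ on the shell. The same argument gives

$$\limsup G\,W(G)^3\le\frac{12(p-2)\sigma^4+C\epsilon^2}{1+|\epsilon\varphi(\omega)|}.$$

The right side is less than $12(p-2)\sigma^4$ for small $\epsilon\ne0$.

*The construction.* The shift onto K will be followed by a smaller outward shift with the same integral. Together they cost only order $w^3$, and a James–Stein shift which sets in near the sphere pays for this.

Fix $\lambda,M>0$ and let $w=(\lambda/G)^{1/3}$. Define

$$k(r)=\begin{cases}r-G,&G<r\le G+w,\\ -w/(2M),&G+w<r\le G+(M+1)w,\\ 0,&\text{otherwise.}\end{cases} \tag{8}$$

By Lemma 5 there is a continuous function v such that

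$$\liminf G\,D_k\ge-v(\tau_0)\quad\text{whenever }G\to\infty\text{ and }\tau\to\tau_0\in\mathbb R. \tag{9}$$

Call $\mu=\mu_1+\mu_2$ a *profile* if both terms are bounded, continuous and integrable on the line, $\mu_1(s)\ge c(1+|s|)^{-3/2}$, and $\mu_2$ has compact support and integral zero. A profile is needed with

$$a=\int\mu<2(p-2)\sigma^2,\qquad 2\sigma^2E\mu(\tau+Z_1^*)>v(\tau)\quad\text{for all }\tau. \tag{10}$$

For general f take $M=1$ and $\mu(s)=\frac14(p-2)\sigma^2(1+|s|)^{-3/2}$. Lemma 5 allows $v=C_0\lambda/(1+\tau^2)$, so (10) holds when $\lambda$ is small.

In Case A take any $\lambda<12(p-2)\sigma^4$. For M large, Lemma 5 allows $0<\int v<4(p-2)\sigma^4$. Then Lemma 6, applied to $v/(2\sigma^2)$, gives (10).

In both cases it now suffices to deduce from (10) that $W(G)\ge w$ for all large G.

Chebyshev's inequality gives $E(1+\|X\|^2)^{-1}\le C/(1+t^2)$, and (5) gives $E(1+\|X^*\|^2)^{-1}\ge c/(1+t^2)$. So there is an $\eta>0$ with $\eta+a<2(p-2)\sigma^2$ and

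$$\eta\,E(1+\|X\|^2)^{-1}<2(p-2)\sigma^2E(1+\|X^*\|^2)^{-1}\quad\text{for all }t. \tag{11}$$

Put

$$\rho(r)=\eta+\int_{-\infty}^{r-G}\mu,\qquad h_0(r)=\frac{r\rho(r)}{1+r^2}.$$

Define $\rho_1$ and $h_1$ in the same way from $\mu_1$. For some fixed $L\ge1$ they agree with $\rho$ and $h_0$ outside $[G-L,G+L]$. Note that

$$\operatorname{div}(h_0n)=\frac{r\,\mu(r-G)}{1+r^2}+\rho(r)\,\frac{p+(p-2)r^2}{(1+r^2)^2}, \tag{12}$$

and likewise for $h_1$. The estimator is $\delta(x)=x-h(r)n$, where

$$h=k\ \text{ on }[G-w,G+w],\qquad h=h_0+k\ \text{ elsewhere.}$$

It equals $P(x)$ for $|r-G|\le w$. It also maps $\{r<G-w\}$ into K for large G, because $|h_0|\le C/(1+r)$ and $Gw\to\infty$. Thus it captures to width w.

*Minimaxity.* If $\delta$ fails to be minimax for arbitrarily large G, there is a sequence of pairs $(G,t)$ with $G\to\infty$ and $D_h<0$. Pass to a subsequence along which t and $\tau$ have limits, finite or infinite.

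*Case 1:* $\tau\to\tau_0$, a finite limit. The functions $h-h_0-k$ and $h^2-h_0^2-k^2$ are supported in $[G-1,G+1]$ and have $L^1$ norms $O(w/G)$. By Lemma 4(a),

$$D_h=D_{h_0}+D_k+o(1/G).$$

Now $Eh_0^2(\|X\|)=O(G^{-2})$. The expression (12) is nonnegative outside $[G-L,G+L]$ and is $O(1/G)$ inside. Multiplied by G and evaluated at $X^*$, it converges to $\mu(\tau_0+Z_1^*)$. Fatou's lemma, with (4), (9) and (10), gives

$$\liminf G\,D_h\ge2\sigma^2E\mu(\tau_0+Z_1^*)-v(\tau_0)>0.$$

This is a contradiction.

*Case 2:* $|\tau|\to\infty$. By (4), (5) and the version of (12) for $h_1$,

$$D_{h_1}\ge\frac{c}{(1+t)(1+|\tau|)^{3/2}}+Q,$$

where

$$Q=2(p-2)\sigma^2E\frac{\rho_1(\|X^*\|)}{1+\|X^*\|^2}-E\frac{\rho_1^2(\|X\|)}{1+\|X\|^2}.$$

Both $\rho_1(\|X\|)$ and $\rho_1(\|X^*\|)$ converge boundedly to a constant $\bar\rho$. This constant is $\eta$ if $\tau\to-\infty$ and $\eta+a$ if $\tau\to+\infty$.

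If t has a finite limit, then $\bar\rho=\eta$, and Q has a positive limit by (11). If $t\to\infty$, apply Fatou's lemma to the first expectation. For the second, use dominated convergence on $\{R\le t/2\}$ together with $P(R>t/2)=o(t^{-2})$. This gives

$$\liminf t^2Q\ge2(p-2)\sigma^2\bar\rho-\bar\rho^2>0.$$

So eventually, along the sequence,

$$D_{h_1}\ge\frac{c}{(1+t)(1+|\tau|)^{3/2}}+\frac{c}{1+t^2}. \tag{13}$$

The difference $h-h_1$ is supported in $[G-L,G+L]$, where it equals $k+O(1/G)$. Also $\|k\|_1=w^2$ and $\|h^2-h_1^2\|_1=O(1/G)$. The primitive of k is nonnegative, vanishes beyond the support of k, and has integral $O(1/G)$. There are three ranges of t.

For $t\ge G/2$, apply Lemma 4(b) to k and Lemma 4(a) to the other terms. Then

$$D_h-D_{h_1}\ge-\frac{C}{t(1+\tau^2)}-\frac{Cw^2}{t^2}.$$

For $1\le t<G/2$, the weight $\Omega$ in Lemma 4 is at most $2/t^2$. Part (a) gives $|D_h-D_{h_1}|=o(1)/t^2$.

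For $t<1$ we have $|D_h-D_{h_1}|=o(1)$, since $h-h_1\to0$ uniformly.

In each range the error is of smaller order than the right side of (13). So $D_h>0$ eventually, which is again a contradiction. q.e.d.

**Proof of Theorem 4.** Put $s=(r-G)_+$.

*The upper bound.* Let $\delta$ be minimax, capture to width w, and never increase the loss for $\theta\in K$. By Theorem 3, $w\to0$. On the shell, capture gives $g\cdot n\ge s$. The loss condition at $\theta=P(x)$ gives $\|g\|\le2s$. By symmetry,

$$\int_K(x-\theta)f(\|x-\theta\|)\,d\theta=\kappa(x)\,n,\qquad \kappa(x)=E[Z\cdot n;\ \|x-Z\|\le G].$$

By dominated convergence, $\kappa\to E|Z_1|/2$ uniformly on the shell.

For $\theta\in K$ the reduction in loss is nonnegative at every x, so the x outside the shell may be discarded. Therefore

$$\int_KD\ge\int_{G<r\le G+w}(2\kappa s-4s^2)\,dx=(1+o(1))\,\alpha_pG^{p-1}w^2\,\frac{E|Z_1|}{2} .$$

The prior of Lemma 2 equals one on K, so (6) gives $\int_KD\le I(\Pi)$. Lemma 2 now yields the stated bound.

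*The construction.* Let $w=(\lambda/G)^{1/2}$ and $h_1(r)=\eta s/\{(1+s)r\}$. Put $h=s$ for $s\le w$ and $h=h_1$ for $s>w$. The estimator $x-hn$ captures to width w. For $G\ge\eta$ it lies on the segment from x to $P(x)$, so it never increases the loss when $t\le G$.

For $t>G\ge2$, Chebyshev's inequality gives $Eh_1^2(\|X\|)\le C\eta^2/t^2$. Outside K,

$$\operatorname{div}(h_1n)=\frac{\eta}{(1+s)^2r}+\frac{(p-2)\eta s}{(1+s)r^2}.$$

Both $h-h_1$ and $h^2-h_1^2$ have $L^1$ norm at most $w^2$ when $w\le1$. By (4), (5) and Lemma 4(a),

$$D_h\ge\frac{c\eta-C\lambda}{t(1+\tau^2)}+\frac{c\eta-C\eta^2}{t^2},$$

where c and C depend only on p and f. Choose $\eta$ small, and then $\lambda$ small. q.e.d.

## Appendix

Lemma 1 uses the notation of Section 2. The other lemmas use the assumptions and notation of Section 3.

**Lemma 1.** Under the assumption of Theorem 1 with $\sigma=1$, for $x>0$,

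$$P\big(S\ge p+\nu+2\sqrt{(p+2\nu)x}+2x\big)\le e^{-x}.$$

For the standard normal distribution, also $P\big(S\le p+\nu-2\sqrt{(p+2\nu)x}\big)\le e^{-x}$.

**Proof.** The normal case is Lemma 8.1 of Birgé [3]. Its upper tail follows by Chernoff's method from

$$\log Ee^{u(S-p-\nu)}\le\frac{(p+2\nu)u^2}{1-2u},\qquad 0<u<\tfrac12 .$$

So it suffices to show that each $ES^j$ is at most its normal value.

Since $f/F$ is nondecreasing, $\|Z^*\|$ is stochastically no larger than R. Changing the order of integration,

$$ER^{2j+2}=(p+2j)E\|Z^*\|^{2j}\le(p+2j)ER^{2j}.$$

Thus the even moments of R are at most their normal values. Finally, $S=\nu+R^2+2\sqrt\nu RU$ with U symmetric and independent of R. So $ES^j$ is a combination of even moments of R, with nonnegative coefficients that do not depend on f. q.e.d.

**Lemma 2.** Let $\Pi_0$ be a positive radial $C^1$ function which equals one on the unit ball and is a multiple of $\|y\|^{-p-1}$ for large $\|y\|$. Let $\Pi(\theta)=\Pi_0(\theta/G)$. Then, uniformly in y,

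$$m(Gy)\to\Pi_0(y),\qquad GV(Gy)\to-\sigma^2\nabla\Pi_0(y).$$

Moreover $G^{2-p}I(\Pi)\to\sigma^4J(\Pi_0)$, where $J(\Pi_0)=\int\|\nabla\Pi_0\|^2/\Pi_0$. The value of J can be made arbitrarily close to $4(p-2)\alpha_p$ while $\Pi_0$, $1/\Pi_0$ and $\nabla\Pi_0$ stay uniformly bounded on $\|y\|\le2$.

**Proof.** We have $GV(Gy)=E[Z\,G\{\Pi_0(y-Z/G)-\Pi_0(y)\}]$, and $\nabla\Pi_0$ is bounded and uniformly continuous. The first two limits follow by dominated convergence.

Since $G^{2-p}I(\Pi)=\int\|GV(Gy)\|^2/m(Gy)\,dy$, it remains to control the region $\|y\|>\Lambda$ for large $\Lambda$. There $m(Gy)\ge c\|y\|^{-p-1}$ once $P(R\le G)\ge1/2$.

On the event $R\le G\|y\|/2$, Z still has mean zero. So this event contributes at most $C\|y\|^{-p-2}$ to $\|GV\|$. Its complement contributes at most $2b(y)/\|y\|$, where

$$b(y)=E[R^2\,\Pi_0(y-Z/G);\ R>G\|y\|/2].$$

The function $\Pi_0$ is integrable and changes by a bounded factor over unit distances. Hence its average over any sphere of radius $\varrho\ge1$ is at most $C\varrho^{1-p}$. Thus $b(y)\le C\|y\|^{1-p}$, and

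$$\|GV\|^2/m\le C\{\|y\|^{-p-3}+b(y)\}.$$

The integral of the right side over $\|y\|>\Lambda$ is at most $C\Lambda^{-3}+CE[R^2;R>G\Lambda/2]$. This proves the third limit.

Finally, $J(u^2)=4\int\|\nabla u\|^2$, which equals $4(p-2)\alpha_p$ for $u=\min(1,\|y\|^{2-p})$. Beyond a large radius $\Lambda$, continue u by a multiple of $\|y\|^{-(p+1)/2}$. This changes J by $O(\Lambda^{2-p})$. Then round off the two corners from the outside. q.e.d.

**Lemma 3.** Assume that $ER^3<\infty$ and $\varphi'(\omega)=0$, where $\omega>0$. Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi(1)=1$ and compact support in $(1/2,2)$. With $\Pi_0$ as in the last statement of Lemma 2 and $|\epsilon|$ small, let

$$\Pi(\theta)=\Pi_0(\theta/G)+\epsilon\,O_G(\theta),\qquad O_G(\theta)=\chi(\|\theta\|/G)\cos\omega(\|\theta\|-G).$$

Put $y=x/G$ and $\vartheta=\omega(r-G)$. Then, uniformly in x, $V=O(1/G)$ and

$$m=\Pi_0(y)+\epsilon\,\varphi(\omega)\chi(\|y\|)\cos\vartheta+o(1).$$

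Also $\limsup G^{2-p}I(\Pi)\le\sigma^4J(\Pi_0)+C\epsilon^2$. Neither C nor the permitted range of $\epsilon$ depends on $\Pi_0$.

**Proof.** For small $|\epsilon|$, $\Pi$ is within a factor of two of $\Pi_0(\theta/G)$, and the two agree for $\|\theta\|\ge2G$. So the tail estimate in the proof of Lemma 2 still holds.

Since $0\le\|x-z\|-r+z\cdot n\le\|z\|^2/(2r)$, the quantity

$$G\{O_G(x-z)-\chi(\|y\|)\cos(\vartheta-\omega z\cdot n)\}$$

is at most $C(\|z\|+\|z\|^2)$ in absolute value. For fixed z it differs by $o(1)$, uniformly in x, from

$$-\chi'(\|y\|)\,(z\cdot n)\cos(\vartheta-\omega z\cdot n)-\omega\chi(\|y\|)\frac{\|z\|^2-(z\cdot n)^2}{2\|y\|}\sin(\vartheta-\omega z\cdot n).$$

The formula for m follows. Next,

$$E[Z\cos(\vartheta-\omega Z\cdot n)]=-\varphi'(\omega)(\sin\vartheta)\,n=0.$$

Because $ER^3<\infty$, dominated convergence gives

$$GV=-\sigma^2\nabla\Pi_0(y)+\epsilon\{b_1(y)\cos\vartheta+b_2(y)\sin\vartheta\}+o(1).$$

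Here $b_1$ and $b_2$ are continuous, do not depend on $\Pi_0$ or $\epsilon$, and vanish unless $1/2<\|y\|<2$.

The phase $\vartheta=\omega G(\|y\|-1)$ oscillates rapidly. So the limit of $\int\|GV\|^2/m\,dy$ is obtained by dropping the $o(1)$ terms and averaging over $\vartheta$. The substitution $\vartheta\to\vartheta+\pi$ shows that this limit is even in $\epsilon$. It equals $\sigma^4J(\Pi_0)$ at $\epsilon=0$, and its second derivative in $\epsilon$ is uniformly bounded. q.e.d.

**Lemma 4.** Let $0\le\tilde f\le f$ almost everywhere. Let $\tilde E$ denote integration in Z against $\tilde f(\|z\|)$, and put

$$N=\tilde E(R^{-1}+R^2),\qquad \Omega=\frac{G}{t(1+\tau^2)}.$$

Let j be a bounded function supported in $[G-L,G+L]$, where $G\ge2L$. The following hold with C depending only on p and L.

(a) For $t>0$, $\ \tilde E[(1+R)\,|j(\|X\|)|]\le CN\,\Omega\,\|j\|_1$.

(b) Suppose $H(r)=\int_0^rj$ is nonnegative and vanishes for $r\ge G+L$. For $t\ge G/2$, with $n=X/\|X\|$,

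$$\tilde E[Z\cdot n\;j(\|X\|)]\ge-CN\{\Omega\,\|H\|_1+t^{-2}\|j\|_1\}.$$

**Proof.** Let $\psi(u)=c_p(1-u^2)^{(p-3)/2}I(|u|<1)$ be the density of a coordinate of a uniform unit vector. It is bounded since $p\ge3$. Given R, the density of $\|X\|$ at r is

$$\frac{r}{tR}\,\psi(u),\qquad u=u(r)=\frac{r^2-t^2-R^2}{2tR}. \tag{14}$$

On $[G-L,G+L]$ this is at most $CG(tR)^{-1}I(R\ge|\tau|-L)$. Part (a) follows from

$$(1+R^{-1})\,I(R\ge|\tau|-L)\le C\,\frac{R^{-1}+R^2}{1+\tau^2}. \tag{15}$$

For (b), the same density bound shows that the event $R>t/2$ contributes at most $CNt^{-2}\|j\|_1$ in absolute value.

Now fix $R\le t/2$. Since $Z\cdot n=(r^2+R^2-t^2)/(2r)$, the conditional expectation is

$$\int\Psi(u(r))\,j(r)\,dr,\qquad \Psi(u)=(u+R/t)\,\psi(u).$$

On $(-1,1)$ we have $\Psi'=\psi+(u+R/t)\psi'$. The second term can be positive only for $-1/2\le u\le0$, where it is bounded. When $p=3$, $\Psi$ also has jumps at $\pm1$, and both are downward. Hence $d\Psi\le C\,I(|u|<1)\,du$ as measures. Since $u(r)$ is increasing and $H\ge0$,

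$$\int\Psi(u(r))\,j(r)\,dr=-\int H(r)\,d\Psi(u(r))\ge-\frac{CG}{tR}\,\|H\|_1\,I(R\ge|\tau|-L).$$

Integrate over R and use (15). q.e.d.

**Lemma 5.** Let k be given by (8), and put $A=\lambda(1/3+1/(4M))$. For each $\epsilon>0$, (9) holds with a continuous v such that $|v|\le C/(1+\tau^2)$ and $A\le\int v<A+\epsilon$. If $M=1$, it also holds with $v=C_0\lambda/(1+\tau^2)$, where $C_0$ depends only on p and f.

**Proof.** Let H be the primitive of k. Then $H\ge0$, and

$$\int k^2=A/G,\qquad \int H=B/G,\qquad B=\lambda(1/6+M/4).$$

The density $f_1(\tau)=E[R^{-1}\psi(\tau/R)]$ of $Z_1$ is continuous, and by (15) it is at most $C/(1+\tau^2)$. In (14), $u\to-\tau_0/R$ uniformly on the support of k. Since R has no atoms and $ER^{-1}<\infty$, dominated convergence gives

$$G\,Ek^2(\|X\|)\to Af_1(\tau_0).$$

For the linear term, write $f=f^\circ+\tilde f$. Here $f^\circ$ is smooth with compact support in $(0,\infty)$, and $0\le f^\circ\le f$ almost everywhere. Put $d(z)=\operatorname{div}(zf^\circ(\|z\|))$. Since $k(r)n$ is the gradient of $H(\|x\|)$, the contribution of $f^\circ$ to $G\,E[Z\cdot n\,k(\|X\|)]$ is

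$$-G\int H(\|\theta+z\|)\,d(z)\,dz .$$

Replace the variable $z_1$ by $r=\|\theta+z\|$. On the support of d the Jacobian tends to one and $z_1=r-t+O(1/G)$. So this contribution tends to $-Be(\tau_0)$, where $e(\tau)$ is the integral of d over the hyperplane $z_1=-\tau$. The function e is continuous, has compact support, and has integral zero.

Applying Lemma 4(b) to $\tilde f$, with $L=1$, now gives (9) with

$$v(\tau)=Af_1(\tau)+2Be(\tau)+\frac{2CBN}{1+\tau^2}.$$

The choice $f^\circ=0$ gives the last assertion of the lemma.

Because f is continuous almost everywhere, it agrees almost everywhere with its lower semicontinuous envelope. That envelope is an increasing limit of nonnegative smooth functions of compact support in $(0,\infty)$. So N can be made arbitrarily small, while $\int v=A+2\pi CBN$. q.e.d.

**Lemma 6.** Assume that $\varphi'$ has no zero in $(0,\infty)$. Let v be continuous with $|v|\le C/(1+\tau^2)$ and $\int v>0$. For each $\epsilon>0$ there is a profile $\mu$ with $\int\mu\le\int v+10\epsilon$ and $E\mu(\tau+Z_1^*)>v(\tau)$ for all $\tau$.

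**Proof.** Let $f_*$ be the density of $Z_1^*$, which is even. Taking $g(x)=e_1\sin\omega x_1$ and $\theta=0$ in (4) shows that its Fourier transform is $-\varphi'(\omega)/(\sigma^2\omega)$ for $\omega\ne0$. So the transform has no zeros. By Wiener's theorem [14], the convolutions $f_**b$, with b continuous and of compact support, are dense in $L^1(\mathbb R)$.

Choose d with $P(|Z_1^*|\le d)\ge1/2$. For a function e put

$$\bar e(s)=\sup_{|y-s|\le d}|e(y)|,\qquad \|e\|_*=\int\bar e .$$

Then $\|e\|_1\le\|e\|_*$ and $\|e*j\|_*\le\|e\|_1\|j\|_*$.

By dominated convergence there is a smooth, compactly supported mollifier j with $\|v-v*j\|_*<\epsilon$. Next choose b with $\|v-f_**b\|_1\|j\|_*<\epsilon$. Then $e=v-f_**b*j$ is bounded and continuous, and $\|e\|_*<2\epsilon$. Define

$$\mu(s)=(b*j)(s)+2\bar e(s)+\epsilon(1+|s|)^{-3/2}.$$

Since $f_**2\bar e\ge|e|$, we have $f_**\mu>v$ everywhere. It follows that

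$$0<\int v<\int\mu\le\int v+2\epsilon+4\epsilon+4\epsilon .$$

Finally, take an interval which contains the support of $b*j$ in its interior and over which $\mu$ has positive integral. On that interval replace $\mu$ by a positive continuous function with the same integral and the same end values. Call the result $\mu_1$, and put $\mu_2=\mu-\mu_1$. This exhibits $\mu$ as a profile. q.e.d.

## References

[1] Berger, J. (1975) "Minimax estimation of location vectors for a wide class of densities". The Annals of Statistics 3, 1318-1328.

[2] Bickel, P. J. (1981) "Minimax estimation of the mean of a normal distribution when the parameter space is restricted". The Annals of Statistics 9, 1301-1309.

[3] Birgé, L. (2001) "An alternative point of view on Lepski's method". In State of the Art in Probability and Statistics, IMS Lecture Notes 36, 113-133.

[4] Bock, M. E. (1975) "Minimax estimators of the mean of a multivariate normal distribution". The Annals of Statistics 3, 209-218.

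[5] Bock, M. E. (1985) "Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions". Journal of Multivariate Analysis 17, 127-147. Numbering follows Purdue University Technical Report #81-51, revised June 1983.

[6] Brandwein, A. C. and Strawderman, W. E. (1980) "Minimax estimation of location parameters for spherically symmetric distributions with concave loss". The Annals of Statistics 8, 279-284.

[7] Brandwein, A. C. and Strawderman, W. E. (2012) "Stein estimation for spherically symmetric distributions: recent developments". Statistical Science 27, 11-23.

[8] Brown, L. D. (1971) "Admissible estimators, recurrent diffusions, and insoluble boundary value problems". The Annals of Mathematical Statistics 42, 855-903.

[9] Kuriki, S. and Takemura, A. (2000) "Shrinkage estimation towards a closed convex set with a smooth boundary". Journal of Multivariate Analysis 75, 79-111.

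[10] Maruyama, Y. (2014) "$\ell_p$-norm based James-Stein estimation with minimaxity and sparsity". arXiv:1402.0302.

[11] Maruyama, Y. and Takemura, A. (2023) "Non-minimaxity of debiased shrinkage estimators". arXiv:2306.04232.

[12] Saulis, L. and Statulevičius, V. A. (1991) Limit Theorems for Large Deviations. Kluwer, Dordrecht.

[13] Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972) "Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution". The Annals of Mathematical Statistics 43, 1481-1490.

[14] Wiener, N. (1932) "Tauberian theorems". Annals of Mathematics 33, 1-100.

[15] Zhou, H. H. and Hwang, J. T. G. (2005) "Minimax estimation with thresholding and its application to wavelet analysis". The Annals of Statistics 33, 101-125.
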